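\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,mathpazo}
\usepackage[authoryear,round]{natbib}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtcolorbox{phenomenon}[1]{colback=black!3,colframe=black,boxrule=0.7pt,
  before upper={\textsc{#1}\par\smallskip}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\epsd}{\varepsilon^{\downarrow}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bd}{\mathbf{d}}

\title{Exact Deterrence of Under-Reporting and Tight Rates for Capped Settlements in Two-Stage Energy Markets with Prosumers}
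\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A day-ahead buyer who also owns real-time generation can profit from misreporting her demand. Koumpis, Kar, Tassiulas and Zampetakis proposed a scoring-rule penalty that needs no individual metering. Under a Bregman-type condition it bounds the gain from under-reporting by $O(n^{-1/2})+O(1/\mu)$, for $n$ buyers and penalty strength $\mu$, while their bound on the charge to honest buyers grows with $\mu$. Under the same information constraints we remove both error terms. An explicit settlement makes every under-report unprofitable, for every market size, portfolio and realization. If the imbalance under honest reporting is independent of the types, honest buyers pay at most zero in expectation. We then admit over-reports and cap the size of each transfer at $K$. Assume at least three independent demands with densities bounded above and below, a smooth independent imbalance, and private portfolios with a nonzero stake. We determine the best common bound on the gain from misreporting and the size of the expected honest transfer. It is $\Theta(1/K)$ if an outside account absorbs the proceeds, with a sharp constant for Gaussian imbalance. It is $\Theta((K\log K)^{-1/5})$ if transfers must sum to zero among the buyers. For balanced transfers and under-reports alone it is $\Theta(K^{-1/2})$, provided under-reporting is on average profitable at the margin.
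\end{abstract}

\section{Introduction}\label{sec:intro}

Electricity is bought in two steps. Buyers first announce how much they will need tomorrow, and the \emph{day-ahead market} schedules that much generation. The \emph{real-time market} later covers the difference between the schedule and actual consumption. A \emph{prosumer} takes part in both steps, as a buyer in the first and as an owner of generation in the second. A lower announcement enlarges the imbalance and raises the price that her generators receive.

\citet{KKTZ} model this incentive and ask whether the day-ahead operator can remove it with an extra payment. The operator sees the reports and total consumption, but not what any one buyer consumed. Their main theorem (their Theorem~3) shows that, under a contrastive scoring rule of strength $\mu$, a buyer with real-time profit vector $w_i$ in a market of $n$ buyers gains at most
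\begin{equation}\label{eq:old}
O(n^{-1/2})+\frac{\|w_i\|^2}{2\mu}
\end{equation}
from under-reporting. The proof assumes that the honest forecast lies between the target and the manipulated forecast in the Bregman sense. The first term also needs demand variability and an ordering of the two expected prices. Their bound on the expected charge to an honest buyer (their Proposition~5) is proportional to $\mu$, so the two bounds compete. Over-reports are not covered, and the proceeds go to an outside account. This leaves the following question.

\begin{quote}\itshape
Without individual metering, how small can the gain from lying and the cost of honesty be made at the same time?
\end{quote}

\subsection{Our Contributions}

Section~\ref{sec:model} recalls the market, in which, as in the incentive analysis of \citet{KKTZ}, every report is scheduled in full. Section~\ref{sec:incentives} computes the gain from misreporting. Section~\ref{sec:design} proves the following results.

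\begin{enumerate}[label=(\arabic*)]
\item \textbf{Exact incentive compatibility} (Theorem~\ref{thm:exact}). An explicit settlement replaces \eqref{eq:old} by zero. This holds for every $n$, every private portfolio, all reports of the other buyers and every realized consumption. None of the three assumptions above is needed. If the \emph{honest imbalance}, the one left by truthful reports, is independent of the types, honest buyers pay at most zero in expectation. If it is also bounded below, a possibly unbounded fine that honest play never triggers deters all over-reports too.

\item \textbf{The optimal trade-off under a cap} (Theorem~\ref{thm:cap}). Let transfers be at most $K$ in absolute value and allow misreports in both directions. Assume $n\ge3$ independent demands with densities bounded above and below, a smooth independent honest imbalance, and a nonzero private stake (Assumptions~\ref{as:noise}--\ref{as:smooth}). The best common bound on the gain from lying and the size of the expected honest transfer is $\Theta(1/K)$. For a class of densities that includes the Gaussian we find the leading constant. It is attained by testing whether the imbalance falls in its interquartile range.

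\item \textbf{The price of budget balance} (Proposition~\ref{prop:noiseless}, Theorems~\ref{thm:half} and~\ref{thm:fifth}). Suppose also that transfers must sum to zero among the buyers in every realization. Under the same assumptions the optimal bound is $\Theta((K\log K)^{-1/5})$. This is our main technical result. For under-reports alone it is $\Theta(K^{-1/2})$, if under-reporting is on average profitable at the margin. If instead the honest imbalance is identically zero, a bounded balanced settlement is exactly truthful and moves no money under honest play.
\end{enumerate}

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
 & Outside account & Balanced among the buyers\\
\midrule
Under-reports & $0$ & $\Theta(K^{-1/2})$\\
All misreports & $\Theta(K^{-1})$ & $\Theta\big((K\log K)^{-1/5}\big)$\\
\bottomrule
\end{tabular}
\caption{Optimal bounds for large $K$ under Assumptions~\ref{as:noise}--\ref{as:smooth}. Each is attained with an expected honest transfer of exactly zero for every type. The top-right lower bound also needs condition \eqref{eq:gamma}.}
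\end{table}

\subsection{Related Work}

\paragraph*{Two-Stage Electricity Markets.}
The model and the information constraints are due to \citet{KKTZ}. \citet{SMR} obtain exact incentive compatibility for uncertain producers with two-stage VCG payments. Their mechanism changes the dispatch and collects a second report from each producer, whereas we keep both dispatch rules and use a single report. The settlement in Theorem~\ref{thm:exact} is elementary and combines familiar devices. One is a price that a buyer cannot influence, in the spirit of \citet{Vickrey}. Another is a clawback of real-time rents against a fixed premium, as in reliability options \citep{VRP}.

\paragraph*{Scoring Rules with Outside Interests.}
\citet{Boutilier} compensates an expert for her stake in a decision, and uses strong convexity to bound her gain when the stake is uncertain. \citet{WYP} study how a payment budget limits manipulation under competing incentives. The quadratic estimate in Theorem~\ref{thm:cap}(b) follows the strong-convexity argument of \citet{Boutilier} and \citet{KKTZ}. Theorem~\ref{thm:cap} adds a zero honest transfer for every type, a lower bound for all capped settlements, and the leading constant.

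\paragraph*{Moral Hazard in Teams.}
A single aggregate signal creates a conflict between incentives and budget balance \citep{Holmstrom}. Large fines on outcomes that compliance makes rare or impossible are classical \citep{Mirrlees,Holmstrom}. \citet{LMatsushima} characterize when stochastic partnerships can sustain efficiency. \citet{LMatthews} approach efficiency in deterministic partnerships, to a degree limited by liability, by having one partner occasionally take an extreme action. We borrow their idea that extreme behavior helps to assign blame, and we redistribute payments as in \citet{AGV}. To our knowledge, the polynomial constructions and the matching rates of Theorems~\ref{thm:half} and~\ref{thm:fifth} are new.

\section{Institutional Background and Model}\label{sec:model}

\subsection{The Energy Mechanism}

Fix one delivery slot and a set $I=\{1,\dots,n\}$ of buyers. Choose the energy unit so that each true demand $d_i$ and each report $r_i$ lies in $[0,1]$. Write $\bd,\br$ for the profiles, $q=\sum_i r_i$ and $q_{-i}=q-r_i$.

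\paragraph{Day-Ahead Stage.}
Every report is scheduled in full, which is the certain-allocation assumption of \citet{KKTZ}. Buyer $i$ pays $c(q)r_i$, where the merit-order price $c$ is a nondecreasing step function with values in $[0,c_{\max}]$. All step functions have finitely many steps.

\paragraph{Real-Time Stage.}
Total consumption $D$ creates the imbalance $\rho=D-q$. The real-time units $l=1,\dots,k$ have costs $0<\bar c_1<\dots<\bar c_k=p_{\max}$ and capacities $\bar g_l>0$. For $\rho>0$ the price $p(\rho)$ is the cost of the marginal unit, and it stays at $p_{\max}$ beyond total capacity. For $\rho\le0$ we allow any extension that keeps $p$ a nonnegative, nondecreasing step function. Buyer $i$ pays $p(\rho)(d_i-r_i)$ to the transmission operator.

\paragraph{Prosumers.}
A portfolio $\alpha$ of shares in the real-time units earns
\[
W_\alpha(\rho)=\sum_{l}\alpha_l\,\bar g_l\,\big(p(\rho)-\bar c_l\big)_+ .
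\]
The values of this step function form the vector $w_i$ in \eqref{eq:old}. Portfolios are private and lie in a known compact set $\mathcal A\subseteq[0,1]^k$ that contains $0$, the portfolio of a pure consumer. The \emph{type} of buyer $i$ is $(d_i,\alpha_i)$. With an additional charge $\Pi_i$, her utility is
\begin{equation}\label{eq:utility}
U_i=v_id_i-c(q)r_i-p(\rho)(d_i-r_i)+W_{\alpha_i}(\rho)-\Pi_i ,
\end{equation}
where $v_i$ is her value per unit. Let $\bar\alpha_l=\max_{\alpha\in\mathcal A}\alpha_l$, $\overline W=W_{\bar\alpha}$ and $W_{\max}=\max\overline W$. For each $\alpha\in\mathcal A$, the function $\overline W-W_\alpha$ is nondecreasing with values in $[0,W_{\max}]$.

\subsection{Uncertainty}

The \emph{honest imbalance} is $\xi=D-\sum_i d_i$. \citet{KKTZ} take it to be nonnegative with a continuous distribution when they study prosumers, and zero when they bound the honest charge. Each of our results states which of the following assumptions it uses.

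\begin{assumption}[Independent honest imbalance]\label{as:noise}
The variable $\xi$ is independent of the types and has a known law with finite mean.
\end{assumption}

\begin{assumption}[Regular demands]\label{as:demand}
There are $n\ge3$ buyers with independent types. Each $d_i$ has a known density $m_i$ with $0<m_-\le m_i\le m_+$ on $[0,1]$.
\end{assumption}

\begin{assumption}[Smooth imbalance and nonzero stake]\label{as:smooth}
The variable $\xi$ has a density $f\in W^{5,1}(\R)$, that is, with five integrable weak derivatives. Moreover,
\[
\Delta\equiv\max_{\alpha\in\mathcal A}\sum_b J_\alpha(b)f(b)>0,
\]
where $b$ ranges over the jump points of $p$ and $J_\alpha(b)\ge0$ is the jump of $W_\alpha$ at $b$.
\end{assumption}

The number $\Delta$ is the largest expected real-time profit from a marginal unit of imbalance.

\section{Incentives}\label{sec:incentives}

Work under Assumptions~\ref{as:noise} and~\ref{as:demand}, and let all buyers other than $i$ be honest. Suppose that $i$ reports $r$ when her demand is $r+\delta$. We call $(r,\delta)$ \emph{feasible} if $r$ and $r+\delta$ lie in $[0,1]$. An under-report has $\delta>0$, and the imbalance is $\rho=\xi+\delta$.

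Let $S_i=\sum_{j\ne i}d_j$, and let $h_i(r)=r\,\E c(S_i+r)$ be the expected day-ahead bill. Without any additional charge, the largest expected gain over all portfolios is
\begin{equation}\label{eq:gain}
\Gamma_i(r,\delta)=h_i(r+\delta)-h_i(r)-\delta\,\E p(\xi+\delta)
+\max_{\alpha\in\mathcal A}\E\big[W_\alpha(\xi+\delta)-W_\alpha(\xi)\big].
\end{equation}

\begin{lemma}[Shape of the gain]\label{lem:gain}
Let Assumptions~\ref{as:noise} and~\ref{as:demand} hold.
\begin{enumerate}[label=(\alph*)]
\item If $\xi$ has a bounded density, or $\xi=0$, then $|\Gamma_i(r,\delta)|\le\Lambda|\delta|$ for all feasible $(r,\delta)$, with a constant $\Lambda$ that does not depend on $n$.
\item Under Assumption~\ref{as:smooth}, uniformly over feasible pairs as $\delta\to0$,
\[
\Gamma_i(r,\delta)=g_i(r)\,\delta+\tfrac{\Delta}{2}|\delta|+o(|\delta|),
\qquad g_i(r)\equiv h_i'(r)-\E p(\xi)+\tfrac\Delta2 ,
\]
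and $g_i$ is continuous.
\end{enumerate}
\end{lemma}

\begin{proof}
The density of $S_i$ is a convolution of at least two bounded densities, so it is continuous and at most $m_+$. The derivative of $\E c(S_i+r)$ is a sum of values of this density, weighted by the jumps of $c$. Hence $h_i\in C^1[0,1]$ and $0\le h_i'\le c_{\max}(1+m_+)$.

If $\xi$ has density $f$, then $\E W_\alpha(\xi+\delta)=\sum_bJ_\alpha(b)\Pr(\xi>b-\delta)$, which is Lipschitz with constant $W_{\max}\|f\|_\infty$. If $\xi=0$, then $|W_\alpha(\delta)-W_\alpha(0)|\le W_{\max}|\delta|/\bar g_1$, because $W_\alpha$ vanishes below $\bar g_1$. The remaining term of \eqref{eq:gain} is at most $p_{\max}|\delta|$ in size. This proves (a).

Under Assumption~\ref{as:smooth}, $f$ is bounded and continuous. Thus $\E p(\xi+\delta)\to\E p(\xi)$, and the last expectation in \eqref{eq:gain} is $\delta\sum_bJ_\alpha(b)f(b)+o(|\delta|)$, uniformly in $\alpha$. This slope has minimum $0$ and maximum $\Delta$ over $\mathcal A$. The last term of \eqref{eq:gain} is therefore $\Delta\max\{\delta,0\}+o(|\delta|)$. Uniform continuity of $h_i'$ gives (b).
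\end{proof}

The kink $\frac\Delta2|\delta|$ is the effect of private portfolios. A linear charge that stops a prosumer from under-reporting invites a pure consumer to over-report.

\section{Mechanism Design}\label{sec:design}

\subsection{Information Constraints and Objectives}

The day-ahead operator knows the supply curves and the historical distributions. It observes $\br$ and $D$, and therefore $\rho$. It observes no individual demand or portfolio, and it cannot change the dispatch or pricing rules.

\begin{definition}[Settlement]
A settlement is a family of measurable charges $\Pi_i(\br,\rho)$, $i\in I$. It has \emph{cap} $K$ if $|\Pi_i|\le K$ everywhere. It is \emph{budget balanced} if $\sum_i\Pi_i=0$ everywhere. Otherwise an outside account absorbs the sum.
\end{definition}

For a capped settlement under Assumptions~\ref{as:noise} and~\ref{as:demand}, define the expected charge
\[
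\pi_i(r,\delta)=\E\,\Pi_i\big((r,\bd_{-i}),\,\xi+\delta\big),\qquad r\in[0,1],\ \delta\in\R .
\]

\begin{definition}[Regret and honest transfer]
The \emph{regret} and the \emph{honest transfer} are
\[
\eps=\sup_{i,\ (r,\delta)\text{ feasible}}\big[\Gamma_i(r,\delta)-\pi_i(r,\delta)+\pi_i(r+\delta,0)\big],
\qquad
\eta=\sup_{i,\,d}|\pi_i(d,0)| .
\]
We write $\epsd$ for the first supremum restricted to $\delta\ge0$. A settlement is \emph{tax-free} if $\eta=0$.
\end{definition}

Thus $\eps$ is the least tolerance for which the mechanism is $\eps$-Bayesian incentive compatible, and \eqref{eq:old} concerns $\epsd$. Asymptotic statements about capped settlements refer to $K\to\infty$ in a fixed market. Their error terms never depend on the settlement.

\subsection{Exact Incentive Compatibility}

Consider the settlement
\begin{equation}\label{eq:exact}
\Pi_i^{X}(\br,\rho)=-r_i\big[c(q)-c(q_{-i})\big]+c(q_{-i})\,(\rho-\E\xi)+\overline W(\rho)-\E\overline W(\xi).
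\end{equation}

\begin{theorem}[Exact incentive compatibility]\label{thm:exact}
For every number of buyers, the following hold.
\begin{enumerate}[label=(\alph*)]
\item Under $\Pi^X$, for every type, every $\br_{-i}$ and every $D$, the truthful report is at least as good as every under-report. This remains true with arbitrary constants in place of $\E\xi$ and $\E\overline W(\xi)$.
\item Under Assumption~\ref{as:noise}, if all buyers are honest, then $\E[\Pi_i^X\mid\bd]\le0$ for every $i$ and $\bd$.
\item Under Assumption~\ref{as:noise}, suppose that $\xi$ is bounded below. There is a fine $\Phi(\rho)\ge0$, possibly unbounded, with $\Phi(\xi)=0$ almost surely and the following property. Under $\Pi_i^X+\Phi(\rho)$, for every type and every $\bd_{-i}$, the truthful report is a best response to honest opponents among all reports in $[0,1]$.
\end{enumerate}
\end{theorem}

\begin{phenomenon}{Deterrence need not tax honesty}
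The first two terms of \eqref{eq:exact} bill a buyer for the consumption that the others did not schedule, at a price set by the others. The next term takes back at least as much as any portfolio can earn from a larger imbalance. The centering constants return these charges to honest buyers in expectation and do not affect incentives.
\end{phenomenon}

\begin{proof}
(a) The quantity $r_i+\rho=D-q_{-i}$ does not depend on $r_i$. Substituting \eqref{eq:exact} into \eqref{eq:utility} therefore gives
\begin{equation}\label{eq:net}
U_i=C-p(\rho)(d_i-r_i)-\big(\overline W-W_{\alpha_i}\big)(\rho),
\end{equation}
where $C$ does not depend on $r_i$. The term $-p(\rho)(d_i-r_i)$ is zero at $r_i=d_i$ and nonpositive for $r_i<d_i$. An under-report also raises $\rho$, and $\overline W-W_{\alpha_i}$ is nondecreasing.

(b) Under honest play $\rho=\xi$. By independence, $\E[\Pi_i^X\mid\bd]=-d_i[c(q)-c(q_{-i})]\le0$.

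(c) Let $\xi_0$ be the essential infimum of $\xi$, and let $F(x)=\Pr(\xi<\xi_0+x)$, which is positive for $x>0$. With $H=p_{\max}+W_{\max}$, set
\[
\Phi(\rho)=H/F(\xi_0-\rho)\ \text{ if }\rho<\xi_0,\qquad \Phi(\rho)=0\ \text{ otherwise.}
\]
Against honest opponents, truthful reports and under-reports almost surely incur no fine, so (a) covers them. Consider an over-report by $x>0$. By \eqref{eq:net} it gains at most $H$ before the fine. The event $\{\xi_0\le\xi<\xi_0+x\}$ has probability $F(x)$. On it, $\rho=\xi-x$ satisfies $0<\xi_0-\rho\le x$, so $\Phi(\rho)\ge H/F(x)$. The expected fine is thus at least $H$.
\end{proof}

\begin{remark}[Size of the credit]
The outside account pays the credit in (b). For independent demands, summing over the jumps of $c$ bounds its expectation by $c_{\max}\sup_x\Pr(S_i\in[x,x+1])$. This concentration function is the quantity that \citet{KKTZ} bound by $O(n^{-1/2})$ under their variability assumptions. Theorem~\ref{thm:cap}(a) removes the credit in regular markets.
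\end{remark}

\subsection{Capped Settlements}

An operator cannot collect unbounded fines, so we now impose a cap. We need one tool for constructions and one for lower bounds. The first is a standard deconvolution: bounded charges can reproduce low-degree polynomials in expectation, whatever the noise.

\begin{lemma}[Polynomial charges]\label{lem:poly}
For every law of $\xi$ there are $\omega\in(0,1]$ and real functions $\psi_0,\dots,\psi_5$ with $|\psi_j|\le2\omega^{-j}$ such that
\[
\E\,\psi_j(\xi+\delta)=u(\delta)^j\quad\text{for all }\delta\in\R,\qquad u(\delta)\equiv\frac{\sin\omega\delta}{\omega}.
\]
For $|\delta|\le1$, $u(\delta)$ has the sign of $\delta$, $\frac56|\delta|\le|u(\delta)|\le|\delta|$ and $|u(\delta)-\delta|\le|\delta|^3/6$.
\end{lemma}

\begin{proof}
The characteristic function $\varphi$ of $\xi$ is continuous with $\varphi(0)=1$. Choose $\omega\le1$ with $|\varphi|\ge\frac12$ on $[-5\omega,5\omega]$. Expand $u(\delta)^j=\sum_{|l|\le j}a_{jl}\exp(\mathrm{i}l\omega\delta)$, where $\sum_l|a_{jl}|\le\omega^{-j}$. Put $\psi_j(x)=\sum_l a_{jl}\exp(\mathrm{i}l\omega x)/\varphi(l\omega)$. This function is real by conjugate symmetry and has the stated bound and mean. The claims on $u$ follow from $x-x^3/6\le\sin x\le x$ for $x\ge0$.
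\end{proof}

From now on let $\lambda=6\Lambda/5$ and write $u$ for $u(\delta)$. Lemma~\ref{lem:gain}(a) then gives
\begin{equation}\label{eq:lip}
\Gamma_i(r,\delta)\le\lambda|u|\qquad\text{for all feasible }(r,\delta).
\end{equation}

\begin{lemma}[Constraints on every capped settlement]\label{lem:necessary}
Under Assumptions~\ref{as:noise}--\ref{as:smooth}, take any settlement with cap $K$ and put
\[
y_i(r,\delta)=\pi_i(r,\delta)-\pi_i(r,0),\qquad B=K\max\{2,\|f'\|_1,\dots,\|f^{(5)}\|_1\}.
\]
\begin{enumerate}[label=(\alph*)]
\item The function $y_i(r,\cdot)$ is $C^5$ and vanishes at $0$. Its derivatives of orders $0$ to $5$ are bounded by $B$.
\item For feasible $(r,\delta)$, $y_i(r,\delta)\ge\Gamma_i(r,\delta)-(\eps+2\eta)$. If $\delta\ge0$, then $\eps$ may be replaced by $\epsd$.
\item If the settlement is budget balanced, then $\sum_i\E\,y_i(d_i,\delta)=0$ for every $\delta\in\R$.
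\end{enumerate}
\end{lemma}

\begin{proof}
Let $\overline\Pi_i(r,x)=\E\,\Pi_i((r,\bd_{-i}),x)$. By independence,
\begin{equation}\label{eq:conv}
\pi_i(r,\delta)=\int\overline\Pi_i(r,x)f(x-\delta)\,dx,\qquad|\overline\Pi_i|\le K .
\end{equation}
Derivatives in $\delta$ fall on $f$, and translation is continuous in $L^1$. This gives (a). Part (b) follows from the definition of regret and $|\pi_i(r+\delta,0)-\pi_i(r,0)|\le2\eta$. For (c), the sum equals $\E\sum_i[\Pi_i(\bd,\xi+\delta)-\Pi_i(\bd,\xi)]=0$.
\end{proof}

\begin{theorem}[Optimal trade-off with an outside account]\label{thm:cap}
Let Assumptions~\ref{as:noise} and~\ref{as:demand} hold, and let $\xi$ have a bounded density $f$.
\begin{enumerate}[label=(\alph*)]
\item Some tax-free settlement with cap $2\lambda/\omega$ has $\epsd=0$.
\item For every $K>0$, some tax-free settlement with cap $K$ has $\eps\le\lambda^2/(2\omega^2K)$.
\item Under Assumption~\ref{as:smooth}, let $\kappa=\min_{a\in\R}\|f''-af\|_1$. Then $\kappa>0$, and every settlement with cap $K$ satisfies
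\[
\eps+2\eta\ \ge\ (1-o(1))\,\frac{\Delta^2}{8\kappa K}.
\]
\item Under Assumption~\ref{as:smooth}, suppose that $f$ is even and positive, and that on $(0,\infty)$ we have $f'<0$ and $f''/f$ nondecreasing. Let $z$ be the upper quartile of $\xi$. Then $\kappa=4|f'(z)|$, and some tax-free settlement with cap $K$ has $\eps\le(1+o(1))\Delta^2/(8\kappa K)$.
\end{enumerate}
\end{theorem}

\begin{phenomenon}{The quartile rule}
Up to a bounded correction, the settlement in (d) charges $K$ when the imbalance falls outside its honest interquartile range and pays $K$ when it falls inside. Under honest play this is a fair bet, and a misreport in either direction worsens the odds. For a centered Gaussian imbalance with standard deviation $\sigma$, the optimal regret is asymptotically about $0.146\,\Delta^2\sigma^2/K$.
\end{phenomenon}

\begin{proof}
(a) Take $\Pi_i=\lambda\psi_1(\rho)$. Then $\pi_i=\lambda u$, which vanishes at $\delta=0$ and dominates $\Gamma_i$ for $\delta\ge0$ by \eqref{eq:lip}.

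(b) Take $\Pi_i=\mu\psi_2(\rho)$ with $\mu=\omega^2K/2$. Then $\pi_i=\mu u^2$ and $\eps\le\max_u(\lambda|u|-\mu u^2)=\lambda^2/(4\mu)$.

(c) The function $a\mapsto\|f''-af\|_1$ is continuous and coercive, so it has a minimizer $a$. No probability density on $\R$ solves $f''=af$, so $\kappa>0$. Fix $i$, and put $y=y_i(\frac12,\cdot)$ and $e=\eps+2\eta$. By \eqref{eq:conv},
\[
y''(0)=\int\overline\Pi_i(\tfrac12,x)\,(f''-af)(x)\,dx+a\,\pi_i(\tfrac12,0)\le\kappa K+|a|e,
\]
and $|y''(\delta)-y''(0)|\le K\|f''(\cdot-\delta)-f''\|_1$. Lemmas~\ref{lem:gain}(b) and~\ref{lem:necessary}(b) now give, as $s\downarrow0$,
\[
\Delta s-o(s)-2e\ \le\ y(s)+y(-s)\ \le\ s^2\big[(\kappa+o(1))K+|a|e\big].
\]
With $s=\Delta/(2\kappa K)$ this becomes $(2+o(1))e\ge(1-o(1))\Delta^2/(4\kappa K)$.

(d) Let $\chi(x)=1$ for $|x|>z$ and $\chi(x)=-1$ otherwise, so that $\int\chi f=0$. For every $a$,
\[
\|f''-af\|_1\ge\int\chi\,(f''-af)=-4f'(z).
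\]
Equality holds at $a=f''(z)/f(z)$, since then $\chi\,(f''-af)\ge0$ everywhere. Thus $\kappa=4|f'(z)|$.

The function $A(\delta)=\E\chi(\xi+\delta)$ is even, with $A(0)=0$ and $A'(\delta)=2[f(z-\delta)-f(z+\delta)]$. Hence it is strictly increasing in $|\delta|$, and $A''(0)=\kappa$. Put $K_0=(2/\omega)\max_{i,r}|g_i(r)|$. For $K>K_0$ define
\[
\Pi_i=(K-K_0)\,\chi(\rho)+g_i(r_i)\,\psi_1(\rho).
\]
This settlement has cap $K$ and $\pi_i(r,\delta)=(K-K_0)A(\delta)+g_i(r)u$, so it is tax-free.

Fix $\theta\in(0,\kappa)$. By Lemmas~\ref{lem:gain}(b) and~\ref{lem:poly}, there is $\delta_0>0$ such that feasible pairs with $|\delta|\le\delta_0$ satisfy $\Gamma_i-g_i(r)u\le\frac12(\Delta+\theta)|\delta|$ and $A(\delta)\ge\frac12(\kappa-\theta)\delta^2$. These deviations gain at most
\[
\frac{(\Delta+\theta)^2}{8(\kappa-\theta)(K-K_0)}.
\]
Larger deviations are unprofitable for large $K$, because $\Gamma_i-g_i(r)u$ is bounded and $A(\delta)\ge A(\delta_0)>0$. Let $\theta\downarrow0$.
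\end{proof}

\subsection{Budget Balance}

We now remove the outside account. Every buyer shifts the imbalance in the same way, so a common fine that is refunded equally has no effect. The reports must decide who receives the money. The next lemma uses the redistribution of \citet{AGV}.

\begin{lemma}[Balancing]\label{lem:balance}
Let Assumptions~\ref{as:noise} and~\ref{as:demand} hold.
\begin{enumerate}[label=(\alph*)]
\item Let $\phi_i(r,x)$ be measurable, with $|\phi_i|\le N$ and $\E\phi_i(d_i,x)=0$ for every $x$. Then some budget-balanced settlement with cap $2N$ has $\pi_i(r,\delta)=\E\phi_i(r,\xi+\delta)$.
\item Let $Q_i(r,\cdot)$ be polynomials of degree at most five. Suppose that their coefficients are measurable in $r$ with absolute sum at most $N$, and that $\E Q_i(d_i,\cdot)$ is the zero polynomial. Then some budget-balanced settlement with cap $4N/\omega^5$ has $\pi_i(r,\delta)=Q_i(r,u(\delta))$.
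\end{enumerate}
\end{lemma}

\begin{proof}
For (a), set
\begin{equation}\label{eq:agv}
\Pi_i(\br,\rho)=\phi_i(r_i,\rho)-\frac1{n-1}\sum_{j\ne i}\phi_j(r_j,\rho).
\end{equation}
These charges sum to zero. Since $d_j$ is independent of $\xi$, we have $\E\phi_j(d_j,\xi+\delta)=0$, so only the first term contributes to $\pi_i$. For (b), obtain $\phi_i$ from $Q_i$ by replacing each power $u^j$ with $\psi_j(x)$, and apply (a).
\end{proof}

The noiseless case shows the idea. A buyer cannot have caused the imbalance $\rho$ on her own if $r_i+\rho\notin[0,1]$, so she can safely receive the fines.

\begin{proposition}[Exact and balanced without noise]\label{prop:noiseless}
Under Assumption~\ref{as:demand}, let $\xi=0$. Some budget-balanced settlement with cap $2\Lambda/m_-$ has $\eps=0$ and makes no transfer under honest play.
\end{proposition}

\begin{proof}
For $0<|x|\le1$ put
\[
\phi_i(r,x)=\Lambda|x|\left(1-\frac{\one\{r+x\notin[0,1]\}}{\Pr(d_i+x\notin[0,1])}\right),
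\]
and put $\phi_i=0$ for all other $x$. Then $\E\phi_i(d_i,x)=0$. The denominator is at least $m_-|x|$ and $m_-\le1$, so $|\phi_i|\le\Lambda/m_-$. The settlement \eqref{eq:agv} vanishes at $\rho=0$, and $\pi_i(r,\delta)=\Lambda|\delta|\ge\Gamma_i(r,\delta)$ on feasible pairs.
\end{proof}

With smooth noise the expected charge is smooth in $\delta$. It can no longer switch abruptly from a fine to a refund at the edge of the feasible range. We now determine the cost of this restriction.

\subsubsection{Under-Reports}

The lower bound for under-reports needs some incentive to deter. We require that, with the most profitable portfolio, a marginal under-report pays on average:
\begin{equation}\label{eq:gamma}
\gamma\equiv\frac1n\sum_i\E h_i'(d_i)-\E p(\xi)+\Delta>0 .
\end{equation}

\begin{theorem}[Balanced settlements against under-reports]\label{thm:half}
Let Assumptions~\ref{as:noise} and~\ref{as:demand} hold, and let $\xi$ have a bounded density.
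\begin{enumerate}[label=(\alph*)]
\item Some tax-free, budget-balanced settlement with cap $K$ has $\epsd=O(K^{-1/2})$.
\item Under Assumption~\ref{as:smooth} and \eqref{eq:gamma}, every budget-balanced settlement with cap $K$ has $\epsd+2\eta=\Omega(K^{-1/2})$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) For $s\in(0,1)$ define
\[
Q_i(r,u)=\frac{2\lambda}{s^2}\left[su^2-\frac{s^2u}{2}+\frac{\one\{1-r\le s\}}{m_i(r)}\,u\,(1-r-u)\right].
\]
Since $\int_0^su(t-u)\,dt=s^2u/2-su^2$, we have $\E Q_i(d_i,\cdot)=0$. Lemma~\ref{lem:balance}(b) gives a balanced settlement with cap $O(s^{-2})$. It is tax-free because $Q_i(r,0)=0$. A feasible under-report has $0\le u\le1-r$, so the last term in the bracket is nonnegative. By \eqref{eq:lip}, the gain is at most $2\lambda u-2\lambda u^2/s\le\lambda s/2$. Take $s$ to be a suitable multiple of $K^{-1/2}$.

(b) Let $e=\epsd+2\eta$, and use $y_i$ and $B$ from Lemma~\ref{lem:necessary}. For $r\le1-s$,
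\[
y_i(r,s)\ge\big(g_i(r)+\tfrac\Delta2\big)s-o(s)-e .
\]
For $r=1-t$ with $s^3\le t<s$, the pair $(r,t)$ is feasible. Linear interpolation at $0$ and $t$ gives
\[
y_i(r,s)\ge\frac st\,y_i(r,t)-Bs^2\ge-\Lambda s-\frac{es}{t}-Bs^2 .
\]
For $t<s^3$ use $y_i(r,s)\ge-B$. Average over $r=d_i$ and over $i$. Lemma~\ref{lem:necessary}(c) yields
\[
0\ge\gamma s-o(s)-e-m_+\big(\Lambda s^2+2es\log(1/s)+2Bs^3\big).
\]
For small $s$ this implies $2e\ge\gamma s/2-2m_+Bs^3$. The choice $s=\sqrt{\gamma/(8m_+B)}$ gives $e\ge\gamma s/8$, and $B$ is a constant multiple of $K$.
\end{proof}

\subsubsection{All Misreports}

A buyer who reports almost $1$ cannot have under-reported by much, but she may have over-reported. The next lemma limits how much she can be refunded without making such an over-report profitable.

\begin{lemma}[One-sided extrapolation]\label{lem:extra}
Let $0<s\le\frac14$ and $e,\Lambda,B\ge0$. There is a function $R:[0,s]\to[0,\infty)$ with
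\[
\int_0^sR(t)\,dt\le10e+40\,(\Lambda s^2+Bs^6)\log(1/s)
\]
and the following property. Let $t\in[0,s]$, and let $y\in C^5(\R)$ satisfy $y(0)=0$, $|y^{(j)}|\le B$ for $0\le j\le5$, and $y(\delta)\ge-e-\Lambda|\delta|$ on $[-\frac12,t]$. Then $y(s)+y(-s)\ge-R(t)$.
\end{lemma}

\begin{proof}
\emph{Case 1: $4s^2\le t\le s$.} Put $L=2s^2/t$, so that $2t\le2s\le L\le\frac12$. Let $T$ be the polynomial of degree at most four that agrees with $y$ at $0$ and at
\[
(x_1,x_2,x_3,x_4)=(t,\,-t/2,\,-t,\,-L).
\]
Let $V(x)=x\prod_j(x-x_j)$. Lagrange's formula gives
\[
T(s)+T(-s)=\sum_{j=1}^4\beta_j\,y(x_j),\qquad \beta_j=\frac{2s^2(s^2+\sigma_j)}{V'(x_j)},
\]
where $\sigma_j$ is the sum of the pairwise products of the three nonzero nodes other than $x_j$. Using $tL=2s^2$, we find $\sigma_1=3s^2+t^2/2$, $\sigma_2=\sigma_4=-t^2$ and $\sigma_3=-s^2-t^2/2$. Therefore
\begin{align*}
\beta_1&=\frac{s^2(8s^2+t^2)}{3t^2(2s^2+t^2)}\le\frac{4s^2}{3t^2},
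&\beta_2&=\frac{32s^2(s^2-t^2)}{3t^2(4s^2-t^2)}\le\frac{8s^2}{3t^2},\\
\beta_3&=\frac{s^2}{2s^2-t^2}\le1,
&\beta_4&=\frac{2s^2(s^2-t^2)}{L(L^2-t^2)(L-t/2)}\le\frac29 .
\end{align*}
All four weights are nonnegative, which is the purpose of the choice of $L$. They satisfy $\sum_j\beta_j\le6s^2/t^2$ and $\sum_j\beta_j|x_j|\le6s^2/t$.

The interpolation error at $\pm s$ is at most $B|V(\pm s)|/120$, and $|V(\pm s)|\le s^3\cdot\frac{3s}2\cdot\frac{3L}2=\frac{9s^6}{2t}$. Every node lies in $[-\frac12,t]$, so we may take
\[
R(t)=\frac{6es^2}{t^2}+\frac{6\Lambda s^2+Bs^6}{t}.
\]
The integral over this range is at most $\frac32e+(6\Lambda s^2+Bs^6)\log(1/s)$.

\smallskip
\emph{Case 2: $4s^6\le t<4s^2$.} Put $b=s^3/\sqrt t\le\frac12$ and $a=y''(0)/2$. Taylor's formula and the hypothesis at $t$ and $-b$ give
\[
-e(t+b)-2\Lambda tb\ \le\ b\,y(t)+t\,y(-b)\ \le\ a\,tb(t+b)+\tfrac16B\,tb(t^2+b^2).
\]
Hence $a\ge-e/(tb)-2\Lambda/b-B(t+b)/6$. Taylor's formula also gives $y(s)+y(-s)\ge2as^2-Bs^4/12$. Substituting $b$ and using $t<4s^2$, we may take
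\[
R(t)=\frac{2e/s+Bs^5}{\sqrt t}+8\Lambda+2Bs^4 .
\]
The integral over this range is at most $8e+32\Lambda s^2+12Bs^6$.

\smallskip
\emph{Case 3: $t<4s^6$.} Take $R(t)=2B$, whose integral is $8Bs^6$.

\smallskip
Adding the three integrals and using $\log(1/s)\ge1$ proves the lemma.
\end{proof}

\begin{theorem}[Balanced settlements against all misreports]\label{thm:fifth}
Let Assumptions~\ref{as:noise} and~\ref{as:demand} hold, and let $\xi$ have a bounded density.
\begin{enumerate}[label=(\alph*)]
\item Some tax-free, budget-balanced settlement with cap $K$ has $\eps=O\big((K\log K)^{-1/5}\big)$.
\item Under Assumption~\ref{as:smooth}, every budget-balanced settlement with cap $K$ has $\eps+2\eta=\Omega\big((K\log K)^{-1/5}\big)$.
\end{enumerate}
\end{theorem}

\begin{phenomenon}{Extreme reports replace the outside account}
To deter shifts of size $s$ in both directions, buyers with interior reports must lose money after either shift. Only buyers who report within $s$ of an endpoint can receive it. Their expected refunds must vary smoothly and must not reward any shift they could have caused. A polynomial of degree five achieves this. Each dyadic range of distances between $s^2$ and $s$ from the endpoint absorbs a comparable amount, which produces the logarithm.
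\end{phenomenon}

\begin{proof}
Throughout, $0<s\le\frac14$ and $\ell=\log(1/s)\ge1$.

\smallskip
\noindent\textbf{Part (a).} \emph{Step 1: The polynomials.} For $t\in[s^2,s]$ define
\[
P_t(u)=u^2\,(t-u)\,\big(u+s^2/t\big)^2 .
\]
This polynomial is nonnegative for $u\le t$. Since $t\le1$ and $s^2/t\le1$, its coefficients have absolute sum at most $8$. Expanding gives
\[
P_t(u)+P_t(-u)=2u^2\left[\frac{s^4}{t}-\Big(\frac{2s^2}{t}-t\Big)u^2\right].
\]
Consequently,
\begin{equation}\label{eq:Z}
\begin{aligned}
Z(u)&\equiv-\int_{s^2}^s\big[P_t(u)+P_t(-u)\big]dt\\
&=2u^2\left[\Big(2s^2\ell-\frac{s^2-s^4}{2}\Big)u^2-s^4\ell\right]
\ \ge\ 2s^2\ell\,u^2(u^2-s^2).
\end{aligned}
\end{equation}

\emph{Step 2: The settlement.} With $M=\lambda/(s^5\ell)$, define
\[
Q_i(r,u)=M\,Z(u)+\frac{M}{m_i(r)}\cdot
\begin{cases}
P_{1-r}(u)&\text{if }1-r\in[s^2,s],\\
P_r(-u)&\text{if }r\in[s^2,s],\\
0&\text{otherwise.}
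\end{cases}
\]
The definition of $Z$ gives $\E Q_i(d_i,\cdot)=0$. The coefficients of $Q_i(r,\cdot)$ have absolute sum at most $M(16s+8/m_-)\le12M/m_-$. Lemma~\ref{lem:balance}(b) therefore gives a budget-balanced settlement with $\pi_i(r,\delta)=Q_i(r,u)$ and cap
\begin{equation}\label{eq:capfifth}
\frac{48\lambda}{\omega^5m_-\,s^5\ell}.
\end{equation}
It is tax-free because $Q_i(r,0)=0$.

\emph{Step 3: The regret.} For feasible $(r,\delta)$, Lemma~\ref{lem:poly} gives $-r\le u\le1-r$. The second term of $Q_i$ is then nonnegative. Put $x=|u|/s$. By \eqref{eq:lip} and \eqref{eq:Z},
\[
\Gamma_i(r,\delta)-\pi_i(r,\delta)\le\lambda s\,\big(x+2x^2-2x^4\big)\le\tfrac32\lambda s .
\]
The last step holds because $2x^2-2x^4\le\frac12$ and the bracket decreases for $x\ge1$.

Take $s=C(K\log K)^{-1/5}$ with $C^5=288\lambda/(\omega^5m_-)$. For large $K$ we have $s\le\frac14$ and $\ell\ge\frac16\log K$, so \eqref{eq:capfifth} is at most $K$. This proves (a).

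\medskip
\noindent\textbf{Part (b).} Take any budget-balanced settlement with cap $K$. Let $e=\eps+2\eta$, use $y_i$ and $B$ from Lemma~\ref{lem:necessary}, and put $Y_i(r)=y_i(r,s)+y_i(r,-s)$. By Lemma~\ref{lem:necessary}(c), some buyer $i$ has $\E Y_i(d_i)\le0$.

\emph{Step 1: Interior reports.} For $r\in[s,1-s]$, both $(r,s)$ and $(r,-s)$ are feasible. Lemmas~\ref{lem:gain}(b) and~\ref{lem:necessary}(b) give
\[
Y_i(r)\ge\Delta s-o(s)-2e .
\]
These reports have probability at least $1-2m_+s$.

\emph{Step 2: Extreme reports.} For $r=1-t$ with $t<s$, every $\delta\in[-\frac12,t]$ is feasible. By Lemmas~\ref{lem:gain}(a) and~\ref{lem:necessary}, the function $y_i(r,\cdot)$ satisfies the hypotheses of Lemma~\ref{lem:extra}. Hence $Y_i(1-t)\ge-R(t)$. Applying the same lemma to $\delta\mapsto y_i(t,-\delta)$ gives $Y_i(t)\ge-R(t)$.

\emph{Step 3: Combining.} Since $m_i\le m_+$,
\[
0\ \ge\ \E Y_i(d_i)\ \ge\ \Delta s-o(s)-2e-2m_+\big[10e+40(\Lambda s^2+Bs^6)\ell\big].
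\]
As $s^2\ell=o(s)$, every $s$ below a threshold that depends only on the market satisfies
\[
(2+20m_+)\,e\ \ge\ s\left(\frac\Delta2-80m_+Bs^5\ell\right).
\]
The ratio $B/K$ is a constant. Choose $c_0>0$ with $80m_+(B/K)c_0^5\le\Delta/4$, and take $s=c_0(K\log K)^{-1/5}$. For large $K$ we have $\ell\le\log K$, so the bracket is at least $\Delta/4$. Therefore
\[
\eps+2\eta\ \ge\ \frac{c_0\Delta}{8+80m_+}\,(K\log K)^{-1/5}.\qedhere
\]
\end{proof}

\begin{remark}[The role of the honest transfer]
The term $\eta$ cannot be dropped from the lower bounds of Theorems~\ref{thm:half} and~\ref{thm:fifth}. Write $\tilde r=r-\E d_i$. In Lemma~\ref{lem:balance}(b), the choice $Q_i=-\Lambda\tilde r$ gives $\epsd=0$. The choice $Q_i=-\mu(2\tilde ru+\tilde r^2-\operatorname{Var}d_i)$ has cap $O(\mu)$ and, on feasible pairs,
\[
\pi_i(r,\delta)-\pi_i(r+\delta,0)=\mu\big[\delta^2+2\tilde r(\delta-u)\big]\ge\tfrac23\mu\delta^2 ,
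\]
so $\eps\le3\Lambda^2/(8\mu)$. Both settlements are balanced and charge an honest buyer zero on average over her demand. However, they tax some honest types and subsidize others, the second by amounts of order $\mu$.
\end{remark}

\section{Conclusion}

In the market of \citet{KKTZ}, reports and total consumption suffice to deter under-reporting exactly, at every market size. When the honest imbalance is independent of the types, this costs honest buyers nothing in expectation. Under Assumptions~\ref{as:noise}--\ref{as:smooth}, capped settlements that must also deter over-reports face a trade-off between the cap and the combined error $\eps+2\eta$. Its rate is $1/K$ with an outside account and $(K\log K)^{-1/5}$ without one.

These guarantees concern unilateral deviations by risk-neutral buyers in a single delivery slot. They do not exclude other equilibria or collusion. It remains open how the balanced rate changes for less smooth imbalance distributions, to which our constructions apply but our lower bound does not.

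\end{document}
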